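# A Shattering Dimension for Estimating Conditional Entropy and Mutual Information of Strongly Dependent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest-neighbor estimators of mutual information (MI) need exponentially many samples in the true MI, and local Gaussian approximation was proposed as a remedy. We ask for which families of relationships *any* estimator can be accurate at all strengths of dependence. We answer this for the conditional entropy, the term of MI that diverges, when the input distribution is arbitrary and unknown. The family may be any class of conditional densities that is closed under adding Gaussian noise and whose members are regular at their own noise scale.

We introduce a combinatorial dimension and prove that it determines the limiting minimax error exactly. A sample size linear in the dimension suffices, whatever the strength. For slightly contaminated data, this is necessary up to a logarithmic factor, with the dimension taken at a smaller tolerance. The upper bound carries over to MI when the output marginal is regular. Both bounds carry over for bounded relationships with an additional Gaussian linear input.

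For functional relationships with Gaussian noise we obtain a zero–one law. If the function class is porous, the error tends to zero uniformly over all noise levels. Otherwise the minimax error is infinite for every sample size.

## 1 Introduction

Mutual information assigns a strength to any relationship between two random variables, linear or not. When $Y$ is a function of $X$ plus noise of size $\theta$, it typically grows like $\log(1/\theta)$. An estimator that is to compare strong relationships must therefore stay accurate as $\theta\to0$.

Gao, Ver Steeg and Galstyan (2015a) showed that nearest-neighbor estimators, including that of Kraskov et al. (2004), fail to do so: their sample size must grow exponentially with the MI. The same authors then proposed fitting a Gaussian around each sample point (Gao et al., 2015b). The guarantee they state is asymptotic unbiasedness at a fixed distribution. In their experiments the estimator follows the truth to very small $\theta$ for some relationships, but does poorly on highly nonlinear ones.

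This leaves open whether such failures are due to the estimator or to the problem. **For which classes of relationships can MI be estimated from a number of samples that does not depend on the strength?**

We give a necessary and sufficient condition in the distribution-free setting of Vapnik and Chervonenkis (1971). It applies to every class of regular conditional densities closed under Gaussian smoothing (Definition 1). The noise need not be additive, and no smoothness in the input is assumed. Our results for the conditional entropy $H(Y|X)$ are as follows.

- A combinatorial quantity, the *mimicry dimension*, gives the exact limit of the minimax error (Corollary 3).
- If the dimension is $D$, then $O(D+1)$ samples suffice (Theorem 1). With slight contamination, order $D/\log D$ samples are necessary, where $D$ is now taken at a smaller tolerance (Theorem 2). No constant depends on the strength.
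- For $Y=f(X)+\theta Z$ with Gaussian $Z$, the condition becomes a geometric property of the function class. If any finite accuracy is achievable uniformly in $\theta$, then every accuracy is (Theorem 5).

Theorem 4 transfers the upper bounds to MI when $Y$ has a regular marginal. It also transfers the lower bounds when the relationships are bounded and have a Gaussian linear input.

Section 2 defines the problem, and Section 3 describes an obstruction that affects all estimators. Section 4 turns this obstruction into a dimension. Section 5 gives the estimator and the theorems, which are proved in Section 6. Section 7 treats examples. We end with related work and open questions.

## 2 Formal Problem Definition

The input $X$ takes values in a standard Borel space $\mathcal X$, and the output $Y$ in $\mathbb R^b$. A *channel* $p$ assigns a density $p_x$ to each input $x$. Write $H(q)=-\int q\log q$. If $(X,Y)$ has input distribution $\mu$ and channel $p$, then

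$$H(Y|X)=\int H(p_x)\,d\mu(x),\qquad I(X:Y)=H(Y)-H(Y|X).$$

For a density $q$, let $m(q)$ be its mean and let $\sigma(q)^2=\int|y-m(q)|^2q(y)\,dy$. We write $\|\cdot\|$ for the $L^1$ norm, or the variation norm of a measure. Total variation distance is half of it. The density of $\mathcal N(0,s^2I)$ is $\gamma_s$.

**Definition 1.** Fix a constant $L$. A density $q$ with $\sigma(q)<\infty$ is *regular* if

$$\sup q\le L\sigma(q)^{-b},\qquad \|q(\cdot+v)-q\|\le L|v|/\sigma(q)\quad\text{for all }v.$$

A channel is *regular* if every $p_x$ is regular and $\sigma(p_x)\le L\sigma(p_{x'})$ for all $x,x'$. A class $\mathcal C$ of regular channels is *admissible* if $p\in\mathcal C$ implies $p*\gamma_s\in\mathcal C$ for all $s>0$.

Regularity is invariant under scaling, so the noise may be arbitrarily small. Uniform and Gaussian noise are allowed, and the noise shape may change with $x$. Any class of regular channels becomes admissible if we add its Gaussian convolutions and enlarge $L$.

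We assume that $\mathcal C$ is indexed, jointly measurably, by a standard Borel space. Estimators may be randomized and universally measurable.

**Definition 2.** For a contamination level $t\ge0$, the minimax error $R_N(\mathcal C,t)$ is the infimum of all $r$ for which some estimator satisfies

$$\Pr\big(|\widehat H-H(Y|X)|\le r\big)\ge 2/3.$$

This must hold for every $\mu$, every $p\in\mathcal C$, and $N$ i.i.d. samples from any law within total variation distance $t$ of $\mu\otimes p$. The target is computed under $\mu\otimes p$.

The case $t=0$ is the ordinary estimation problem.

To pass to MI we need an assumption on the marginal, because $H(Y)$ alone can require exponentially many samples (see McAllester and Stratos, 2020). One option is to assume that $Y$ has a regular density. Another is the *linear-input model*, in which this holds automatically. There we assume $|m(p_x)|\le1$ throughout $\mathcal C$, take $U\sim\mathcal N(0,I)$ independent of $(X,Y)$, and observe $(X,U,Y+U)$. The target is

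$$I\big((X,U):Y+U\big)=H(Y+U)-H(Y|X).\tag{1}$$

For a channel with noise scale $\sigma\le1$, this equals $b\log(1/\sigma)+O(1)$.

## 3 Limitations Shared by All Estimators

Nearest-neighbor estimates of MI cannot exceed a constant multiple of $\log N$ (Gao et al., 2015a). That ceiling belongs to a particular method. The following obstruction applies to every method.

Let $X$ be uniform on $D$ points. Consider two relationships with uniform noise, the noise used in the experiments of Gao et al. (2015b):

$$Y=f(X)+\mathcal U(0,1)\qquad\text{and}\qquad Y=\mathcal U(0,k).$$

Suppose the values of $f$ were drawn independently and uniformly from $\{0,\dots,k-1\}$. Until an input is seen twice, the two relationships produce identically distributed data. Their conditional entropies differ by $\log k$. Variation of the signal has imitated noise.

Here the imitation is independent from one input to the next. In a general class, one could also try to confuse an estimator with a highly correlated prior on channels. Our main theorem says that this gives nothing more: whenever estimation is impossible, the class contains a large independent construction of the above kind.

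## 4 The Mimicry Dimension

**Definition 3.** Let $\Delta,\eta>0$. A finite set $S\subset\mathcal X$ is *$(\Delta,\eta)$-shattered* by $\mathcal C$ if, for each $x\in S$, there are finitely supported distributions $\pi_x,\pi'_x$ on regular densities with the following properties.

1. **The mixtures agree:** $\|\mathbb E_{\pi_x}q-\mathbb E_{\pi'_x}q\|\le\eta$.
2. **The entropies differ:** $\mathbb E_{\pi'_x}H(q)-\mathbb E_{\pi_x}H(q)\ge\Delta$.
3. **All selections occur:** for every selection $q_x\in\operatorname{supp}\pi_x$, $x\in S$, some $p\in\mathcal C$ has $\|p_x-q_x\|\le\eta$ for all $x\in S$. The same holds for $\pi'$.

The *mimicry dimension* $\dim_{\Delta,\eta}(\mathcal C)$ is the supremum of the sizes of such sets.

We call the supports of $\pi_x$ and $\pi_x'$ *lists*, and we say that the channel in property 3 *realizes* the selection. We also set

$$\Delta^*(\mathcal C)=\sup\{\Delta>0:\ \dim_{\Delta,\eta}(\mathcal C)=\infty\text{ for every }\eta>0\},$$

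with $\sup\emptyset=0$.

For Gaussian noise a simpler quantity will suffice. Given a class $F$ of functions $\mathcal X\to\mathbb R^b$ and $\theta_0\ge0$, let $\mathcal G(F,\theta_0)$ consist of the channels $x\mapsto\mathcal N(f(x),\theta^2I)$ with $f\in F$ and $\theta>\theta_0$. This class is admissible with $L=L(b)$.

**Definition 4.** The *filling dimension* $\operatorname{fill}_\delta(F,r_0)$ is the supremum of all $n$ with the following property. There are distinct inputs $x_1,\dots,x_n$ and cubes $B_1,\dots,B_n\subset\mathbb R^b$ of a common side $r>r_0$ such that, for all $y_i\in B_i$, some $f\in F$ has $|f(x_i)-y_i|\le\delta r$ for every $i$.

The class $F$ is *porous* if $\operatorname{fill}_\delta(F,0)<\infty$ for some $\delta>0$.

Thus $F$ is porous if, for some $n$, its value vectors on any $n$ inputs leave a hole of fixed relative size in every cube, at every scale.

## 5 Estimators for Entropy and Mutual Information

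Fix $\Delta,\eta>0$ and $\varepsilon\in(0,1)$. The estimator uses small constants $\rho,\delta$ and a large integer $W$, chosen in Section 6.2. Given the sample inputs $x_1,\dots,x_N$, put

$$\bar H(p)=\frac1N\sum_iH(p_{x_i}).$$

For each level $a\in\varepsilon\mathbb Z$, let $\ell=e^{a/b}$. Among the channels $p\in\mathcal C$ with $\rho\ell\le\sigma(p_{x_i})\le\ell/\rho$ for all $i$, let

$$\mathcal C_0=\{p:\bar H(p)\le a+\varepsilon\},\qquad\mathcal C_1=\{p:\bar H(p)\ge a+\Delta+5\varepsilon\}.$$

**Test at level $a$.**

1. Add independent $\mathcal N(0,\rho^2\ell^2I)$ noise to each output.
2. For each $i$, take an independent, uniformly shifted grid of side $W\ell$. Let $K_i$ be the grid cube containing the $i$th noisy output.
3. Divide $K_i$ into subcubes of side $\ell/W$. Let $\xi_i$ be the subcube containing that output.
4. Identify distributions on the subcubes of $K_i$ with histogram densities. For $j=0,1$, let $\mathcal A_j$ be the set of product laws $Q=\bigotimes_iQ_i$ such that
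$$\frac1N\sum_i\|Q_i-p_{x_i}\|\le\delta^2\quad\text{for some }p\in\mathcal C_j.\tag{2}$$
5. Apply a nearly minimax test of $\mathcal A_0$ against $\mathcal A_1$ to $\xi=(\xi_1,\dots,\xi_N)$.

Let $\varphi_a$ be the probability, given the data, that this test chooses $\mathcal A_1$. The estimator is

$$\widehat H=\frac\Delta2+\max\{a\in\varepsilon\mathbb Z:\varphi_a>1/2\},\tag{3}$$

and we set $\widehat H=0$ if there is no maximum.

In the following statements, $\mathcal C$ is any admissible class.

**Theorem 1 (Upper bound).** There is $C=C(\Delta,\eta,\varepsilon,L,b)$ such that the following holds. If $D=\dim_{\Delta,\eta}(\mathcal C)<\infty$, $N\ge C(D+1)$ and $t\le1/C$, then for every distribution allowed in Definition 2,

$$\Pr\big(|\widehat H-H(Y|X)|\le\Delta/2+7\varepsilon\big)\ge0.99.$$

**Theorem 2 (Lower bound).** There is $c=c(\varepsilon,L,b)>0$ such that the following holds. Suppose $\mathcal C$ $(\Delta,\eta)$-shatters $D$ points, where $D\ge1/c$ and $\eta\le c$. Then $R_N(\mathcal C,t)\ge\Delta/2-\varepsilon$ in each of these cases:

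- (a) $t=0$ and $N\le c\min(\sqrt D,1/\eta)$;
- (b) $2\eta\le t\le1$ and $N\le c\,tD/\log D$.

**Corollary 3 (Exact limiting error).**

$$\lim_{N\to\infty}R_N(\mathcal C,0)=\frac{\Delta^*(\mathcal C)}2.$$

In particular, uniformly consistent estimation is possible if and only if, for every $\Delta>0$, some $\eta>0$ makes $\dim_{\Delta,\eta}(\mathcal C)$ finite.

**Theorem 4 (Mutual information).** With adjusted constants:

- (a) The bound of Theorem 1 is achievable for $I(X:Y)$ over all $\mu$ and $p\in\mathcal C$ for which $Y$ has a regular density.
- (b) In the linear-input model, the bounds of Theorems 1 and 2 and the formula of Corollary 3 hold for the MI (1).

**Theorem 5 (Zero–one law for Gaussian noise).**

- (a) Suppose $D=\operatorname{fill}_\delta(F,\theta_0)<\infty$. Then $R_N(\mathcal G(F,\theta_0),t)\le\varepsilon$ whenever $N\ge C(D+1)$ and $t\le1/C$, where $C=C(\delta,\varepsilon,b)$. In particular, $R_N(\mathcal G(F,0),0)\to0$ if $F$ is porous.
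- (b) If $F$ is not porous, then $R_N(\mathcal G(F,0),0)=\infty$ for every $N$.

If the functions in $F$ are bounded by 1, both statements also hold for MI in the linear-input model.

## 6 Proofs of the Theorems

### 6.1 Two lemmas

**Lemma 6.** Let $q,q'$ be regular, and write $\sigma=\sigma(q)$. With constants depending only on $L$ and $b$:

- (a) $|H(q)-b\log\sigma|\le C$.
- (b) If $u=\|q-q'\|\le1$, then $1/C\le\sigma(q')/\sigma\le C$ and
$$|m(q)-m(q')|\le C\sigma\sqrt u,\qquad|H(q)-H(q')|\le C\sqrt u.$$
- (c) Both $q*\gamma_s$ and the histogram of $q$ on any grid of side $s$ are within $Cs/\sigma$ of $q$.
- (d) The regular densities with mean in a bounded set and $\sigma$ in a compact subset of $(0,\infty)$ are totally bounded in $L^1$.

*Proof.* For (a), $H(q)$ is at least $-\log\sup q$ and at most the entropy of the isotropic Gaussian with the same $\sigma$. Part (c) follows by averaging the translation bound in Definition 1. Part (d) follows from (c) and Chebyshev's inequality.

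For (b), $q$ gives mass at least $3/4$ to the ball of radius $2\sigma$ about its mean, so $q'$ gives it mass at least $1/4$. The bound on $\sup q'$ then yields $\sigma(q')\le C\sigma$. The reverse bound is symmetric.

Put $w=u/2$ and write $q=(1-w)r+wv$ and $q'=(1-w)r+wv'$, where $r,v,v'$ are densities. Since $wv\le q$,

$$(1-w)|m(r)-m(q)|=w|m(v)-m(q)|\le\sigma\sqrt w.$$

The analogous bound for $q'$ gives the claim about the means. Also,

$$H(v)\le b\log\sigma+\tfrac b2\log\tfrac1w+C,\qquad H(v')\ge b\log\sigma-\log\tfrac1w-C.$$

With $h_2$ the binary entropy, it follows that

$$H(q)-H(q')\le h_2(w)+w\big(H(v)-H(v')\big)\le C\sqrt u.$$

Exchanging $q$ and $q'$ completes the proof. ∎

The second lemma is a weighted form of the Sauer–Shelah lemma for larger alphabets (compare Karpovsky and Milman, 1978).

**Lemma 7.** Let $\nu_1,\dots,\nu_n$ be distributions on finite sets, and let $\nu=\bigotimes_i\nu_i$. Let $M_i$ be a nonempty set of symbols, each of $\nu_i$-mass at least $\beta$. Say that a set $\mathcal V$ of words *covers* $S\subset[n]$ if its projection onto $S$ contains $\prod_{i\in S}M_i$. If $\mathcal V$ covers no set of more than $D$ coordinates, then

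$$\nu(\mathcal V)\le\Pr\big(\mathrm{Bin}(n,\beta)\le D\big).$$

*Proof.* The claim is trivial if $D=-1$, since then $\mathcal V$ is empty, or if $n=0$. We induct on $n$.

Let $\mathcal V_1$ be the projection of $\mathcal V$ onto the first $n-1$ coordinates. Let $\mathcal V_2\subset\mathcal V_1$ consist of the words whose extensions by all symbols of $M_n$ lie in $\mathcal V$. A word in $\mathcal V_1\setminus\mathcal V_2$ misses an extension of mass at least $\beta$. Writing $\nu'$ for the product of the first $n-1$ factors, we get

$$\nu(\mathcal V)\le(1-\beta)\nu'(\mathcal V_1)+\beta\nu'(\mathcal V_2).$$

Sets covered by $\mathcal V_1$ have size at most $D$, and sets covered by $\mathcal V_2$ have size at most $D-1$. The binomial distribution function satisfies the same recursion with equality. ∎

### 6.2 Proof of Theorem 1

Constants in this subsection may depend on $\Delta,\eta,\varepsilon,L,b$, but never on $a$, $N$ or $\mathcal C$. We choose $\rho$ first, then $\delta$, then $W$.

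**Step 1: Smoothing.** We choose $\rho$ so that, for every $p\in\mathcal C$,

$$\begin{aligned}\bar H(p)\le a\ &\Longrightarrow\ p*\gamma_{\rho\ell}\in\mathcal C_0,\\ a+\Delta+5\varepsilon\le\bar H(p)\le a+\Delta+6\varepsilon\ &\Longrightarrow\ p*\gamma_{\rho\ell}\in\mathcal C_1.\end{aligned}\tag{4}$$

In both cases, Lemma 6(a) and regularity give $\sigma(p_x)\le C\ell$ for all $x$. For small $\rho$, the smoothed scales therefore lie in $[\rho\ell,\ell/\rho]$. Smoothing does not decrease entropy, which proves the second implication.

For the first, suppose that all $\sigma(p_{x_i})\ge\sqrt\rho\,\ell$. Then smoothing changes each entropy by at most $C\rho^{1/4}$, by Lemma 6(b,c). Otherwise all $\sigma(p_{x_i})\le L\sqrt\rho\,\ell$, and each smoothed entropy is at most $a+\frac b2\log\rho+C$. A small $\rho$ handles both cases.

By Lemma 6(a), regular densities with scales in $[\rho\ell,\ell/\rho]$ have entropies within some constant $C_0\ge1$ of each other. Put $\alpha=\varepsilon/(2C_0)$.

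**Step 2: The two hypotheses can be separated.** This is the main step.

*Claim.* If $\delta$ is small enough, then for every $W$ there are $\tau,C>0$ with the following property. If $N\ge C(D+1)$, then for all levels, inputs and cubes, any finite mixtures $P$ of $\mathcal A_0$ and $P'$ of $\mathcal A_1$ satisfy

$$w:=\sum_\xi\min\big(P(\xi),P'(\xi)\big)\le e^{-\tau N}.$$

We suppose that $w>e^{-\tau N}$ and construct a shattered set of size $D+1$.

*Colors.* Consider the regular densities with scale in $[\rho\ell,\ell/\rho]$ that give mass at least $1/2$ to $K_i$. Their means lie within $2\ell/\rho$ of $K_i$. By Lemma 6(d), this set contains a $\delta$-net of size at most $k-1$. Translation and scaling show that $k\ge2$ can be chosen independently of $a$ and of the cube. This is why the strength does not enter the bound.

For each $Q\in\mathcal A_j$, fix a channel $p\in\mathcal C_j$ satisfying (2), called its *witness*. Define the color $v_i$ to be $\star$ if $\|Q_i-p_{x_i}\|>\delta$. Otherwise let $v_i$ be a net element within $\delta$ of $p_{x_i}$. By (2), at most $\delta N$ colors are $\star$. Set

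$$\beta=\frac{\delta}{k^2},\quad\kappa=\frac{\beta\alpha^2}9,\quad\tau=\frac{\delta^2}{16(1+2\log k)},\quad r=\Big\lceil\frac{2\log k}\kappa\Big\rceil,\quad n=\Big\lfloor\frac{\tau N}r\Big\rfloor.$$

*Coupling.* Draw $\xi$ from $\min(P,P')/w$. Given $\xi$, draw a component $Q$ of $P$ and a component $Q'$ of $P'$ from their posterior distributions. Denote their witnesses by $p,p'$ and their colors by $v,v'$. Put $V_i=(v_i,v_i')$.

The joint law of $(Q,\xi)$ is at most $1/w$ times its law under the mixture $P$. The chain rule gives

$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\xi\mid Q)\,\|\,Q\big)\le\tau N,\tag{5}$$

and the same holds for $Q'$.

*Conditioning.* Order the coordinates uniformly at random, independently of the coupling. Let $g(j)$ be the conditional entropy of the $(j+1)$th color pair given the first $j$, averaged over the order. The function $g$ is nonincreasing with values in $[0,2\log k]$. Hence some $j\in\{0,n,\dots,(r-1)n\}$ has $g(j)-g(j+n)\le\kappa$.

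Let $J$ be the first $j$ coordinates and $B$ the next $n$. Put $Z=(J,B,V_J)$ and $\nu_i=\mathrm{Law}(V_i\mid Z)$. Then

$$\mathbb E\,\mathrm{KL}\Big(\mathrm{Law}(V_B\mid Z)\,\Big\|\,\bigotimes_{i\in B}\nu_i\Big)=\sum_{u=0}^{n-1}\big(g(j)-g(j+u)\big)\le\kappa n.\tag{6}$$

Conditioning also on $Z$ increases the left side of (5) by at most $2j\log k\le2\tau N\log k$. Relative entropy with respect to a product law is superadditive, so

$$\mathbb E\sum_{i=1}^N\mathrm{KL}\big(\mathrm{Law}(\xi_i\mid Q,Z)\,\|\,Q_i\big)\le\tau(1+2\log k)N=\delta^2N/16.$$

Let $i$ now be a uniformly random element of $B$. The summands above do not depend on $B$, and $i$ is uniform on the complement of $J$, which has size at least $N/2$. Pinsker's and Jensen's inequalities give

$$\mathbb E\big\|\mathrm{Law}(\xi_i\mid Z)-\mathbb E[Q_i\mid Z]\big\|\le\delta/2.$$

The same holds for $Q'$. Moreover, $i$ is uniform on $[N]$ and independent of $(Q,Q')$. Therefore the quantities

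$$\begin{aligned}e_i&=\big\|\mathbb E[Q_i-Q_i'\mid Z]\big\|+\Pr(V_i\text{ contains }\star\mid Z),\\ d_i&=\mathbb E\big[H(p'_{x_i})-H(p_{x_i})\mid Z\big]\end{aligned}$$

satisfy $\mathbb Ee_i\le3\delta$, $\mathbb Ed_i\ge\Delta+4\varepsilon$ and $d_i\le C_0$.

Call $i$ *good* if $e_i\le\sqrt\delta$ and $d_i\ge\Delta+2\varepsilon$. This has probability at least $4\alpha-3\sqrt\delta$, which is at least $3\alpha$ for small $\delta$. So with probability at least $2\alpha$, the set $G$ of good coordinates in $B$ has size at least $\alpha n$.

By Markov's inequality, the divergence in (6) exceeds $\kappa n/\alpha$ with probability at most $\alpha$. Fix a value of $Z$ for which $|G|\ge\alpha n$ and the divergence is at most $\kappa n/\alpha$.

*Shattering.* Let $\mathcal V$ be the support of $V_G$ given this value of $Z$. The divergence bound implies

$$\Big(\bigotimes_{i\in G}\nu_i\Big)(\mathcal V)\ge e^{-\kappa n/\alpha}=e^{-\beta\alpha n/9}.\tag{7}$$

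For $i\in G$, let $M_i$ consist of the color pairs that contain no $\star$ and have $\nu_i$-mass at least $\beta$. Then $\nu_i(M_i)\ge1-2\sqrt\delta$.

If $N\ge C(D+1)$ with $C$ large, then $n\ge1$ and $D\le\beta\alpha n/2$. The Chernoff bound gives $\Pr(\mathrm{Bin}(|G|,\beta)\le D)\le e^{-\beta\alpha n/8}$. By (7) and Lemma 7, $\mathcal V$ covers some $S\subset G$ with $|S|=D+1$.

For $i\in S$, let $\pi_i,\pi_i'$ be the two marginals of $\nu_i(\cdot\mid M_i)$. On the event $V_i\in M_i$,

$$\|v_i-Q_i\|\le2\delta,\qquad|H(v_i)-H(p_{x_i})|\le C\sqrt\delta,$$

and likewise for the primed quantities. Since $i$ is good,

$$\|\mathbb E_{\pi_i}q-\mathbb E_{\pi_i'}q\|\le13\sqrt\delta,\qquad\mathbb E_{\pi'_i}H-\mathbb E_{\pi_i}H\ge\Delta+2\varepsilon-C\sqrt\delta.\tag{8}$$

Here $C$ does not depend on $\delta$ or $W$. Because $\mathcal V$ covers $S$, every selection from the lists of $\pi$, or of $\pi'$, is realized within $\delta$ by a witness. For small $\delta$, all three properties in Definition 3 follow.

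It remains to check that the inputs $x_i$, $i\in S$, are distinct. Suppose $x_i=x_{i'}$ with $i\ne i'$. Then every element of a list at $i$ is within $2\delta$ of a fixed element of the corresponding list at $i'$. By the first part of (8), all elements of both lists at $i$ are within $C\sqrt\delta$ of each other. Their entropies then differ by at most $C\delta^{1/4}$, which contradicts the second part of (8) for small $\delta$.

We have found a $(\Delta,\eta)$-shattered set of size $D+1$. This contradiction proves the claim.

By the minimax theorem, the smallest worst-case sum of the two testing errors equals the supremum of $w$ over mixtures. So there is a rational-valued randomized test whose two errors are at most $2e^{-\tau N}$. This is trivial if either family is empty. In step 5 of the test, we use the first such test in a fixed enumeration, which is a universally measurable choice.

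**Step 3: The data satisfy the correct hypothesis.** Let $\mu\otimes p$ be the uncontaminated law. Write the sampling law as $(1-t)P^\circ+tP^{\rm out}$ with $(1-t)P^\circ\le\mu\otimes p$.

Condition on all inputs, on which samples come from $P^{\rm out}$, and on the values of those samples. The outputs are then independent, with laws $\tilde p_i$, and $\tilde p_i$ is a point mass for each outlier. Averaging over the conditioning,

$$\mathbb E\|\tilde p_i-p_{x_i}\|\le6t,\qquad\mathbb E\,\sigma(\tilde p_i)^2\le\sup_x\sigma(p_x)^2.$$

Also, $x\mapsto H(p_x)$ has oscillation at most $C$. Put $T=\bar H(p)$. For small $t$ and large $N$, Markov's and Chebyshev's inequalities show that, with probability at least $0.995$,

$$\frac1N\sum_i\|\tilde p_i-p_{x_i}\|\le Ct,\qquad\sum_i\sigma(\tilde p_i)^2\le CNe^{2T/b},\qquad|T-H(Y|X)|\le\varepsilon.\tag{9}$$

Fix a conditioning for which (9) holds, and a level $a$ at which one of the premises in (4) holds. Write $q_i=p_{x_i}*\gamma_{\rho\ell}$ and $\tilde q_i=\tilde p_i*\gamma_{\rho\ell}$.

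Given the grids and the cubes, $\xi$ has law $Q=\bigotimes_iQ_i$, where $Q_i$ is the histogram of $\tilde q_i$ conditioned on $K_i$. By Lemma 6(c),

$$\|Q_i-q_i\|\le2\big(1-\tilde q_i(K_i)\big)+\|\tilde q_i-q_i\|+C/W.$$

The mean of $1-\tilde q_i(K_i)$ is the probability that the random grid separates two independent draws from $\tilde q_i$. This is at most $\|\tilde q_i-q_i\|+C/W$.

Take $W$ large and $t$ small, so that the average of $\mathbb E\|Q_i-q_i\|$ is at most $\delta^2/2$. These distances are independent and lie in $[0,2]$. By Hoeffding's inequality and (4), $Q$ lies in the correct family $\mathcal A_j$ except with probability $e^{-\delta^4N/8}$. Together with Step 2, the test at level $a$ errs with probability at most $e^{-\tau'N}$ for large $N$, where $\tau'>0$ is a constant.

**Step 4: Combining infinitely many levels.** Choose $a_*\in\varepsilon\mathbb Z$ with $a_*+\Delta+5\varepsilon\le T\le a_*+\Delta+6\varepsilon$. By Markov's inequality, $\varphi_{a_*}>1/2$ except with probability $2e^{-\tau'N}$.

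For $a\ge T$ we have $\mathbb E\varphi_a\le e^{-\tau'N}\le1/4$. Because the test adds Gaussian noise, $\varphi_a$ is a $(\rho\ell)^{-1}$-Lipschitz function of the outputs. By (9), its variance is at most $CNe^{2(T-a)/b}$. Hence

$$\sum_{a\ge T}\Pr(\varphi_a>1/2)\le\sum_{a\ge T}\min\big(2e^{-\tau'N},\,CNe^{2(T-a)/b}\big)\le C\sqrt N\,e^{-\tau'N/2},$$

where we bounded each minimum by the geometric mean.

For large $N$, with conditional probability at least $0.995$, the maximum in (3) lies in $[T-\Delta-6\varepsilon,T)$. Together with (9), this proves the theorem. ∎

### 6.3 Proof of Theorem 2

Let $S$ be the shattered set. Draw $q_x\sim\pi_x$ and $q'_x\sim\pi_x'$ independently for all $x\in S$. Let $p,p'\in\mathcal C$ realize these two selections. Put

$$h=\frac1D\sum_x\mathbb EH(q_x),\qquad h'=\frac1D\sum_x\mathbb EH(q_x')\ge h+\Delta.$$

Elements of the $\pi$-lists at two different inputs are realized by a common regular channel. By Lemma 6, all their entropies therefore lie within $C$ of $h$. Moreover, $|H(p_x)-H(q_x)|\le C\sqrt\eta$. The same statements hold for $\pi'$.

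In each case we construct two priors on instances. Their targets will be within $\varepsilon$ of $h$ and of $h'$, respectively, with probability at least $0.98$. Their data laws will be within total variation distance $0.1$.

This suffices. An estimator with error below $\Delta/2-\varepsilon$ and success probability $0.6$ could be compared with $h+\Delta/2$ to identify either prior with probability at least $0.58$. That requires total variation distance at least $0.16$.

**(a)** Let $\mu$ be uniform on $S$, and use the channel $p$ or $p'$. The targets concentrate as required, by Chebyshev's inequality.

Replacing each $p_x$ by $q_x$ changes the data law by at most $N\eta/2$ in total variation. If no input repeats, the outputs are then independent with densities $\mathbb Eq_x$. A repetition has probability at most $N^2/(2D)$. The same holds for $p'$. By property 1, the two data laws are within $3N\eta/2+N^2/D\le0.1$.

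**(b)** We conceal repeated inputs by moment matching, following Valiant and Valiant (2011) and Wu and Yang (2019).

First we make the mixtures exactly equal. Let $g_x=\mathbb Eq'_x-\mathbb Eq_x$ and define

$$\tilde q_x=\frac{q_x+(g_x)_+}{1+\|g_x\|/2},\qquad\tilde q'_x=\frac{q'_x+(g_x)_-}{1+\|g_x\|/2}.$$

Then $\mathbb E\tilde q_x=\mathbb E\tilde q'_x$, and each density has moved by at most $\eta/2$ in total variation.

Set $K=\lceil2\log D\rceil$, $\Lambda=K/20$ and $\lambda_0=c_1t\Lambda/K^2$, with $c_1$ a small absolute constant. By the extremal property of Chebyshev polynomials, every polynomial $P$ of degree at most $K$ satisfies

$$|P(\lambda_0)|\le\Big(\frac{K+1}{K-1}\Big)^K\sup_{[\Lambda/K^2,\Lambda]}|P|\le9\sup_{[\Lambda/K^2,\Lambda]}|P|.$$

By the Hahn–Banach theorem, evaluation of these polynomials at $\lambda_0$ is represented by a signed measure on $[\Lambda/K^2,\Lambda]$ of norm at most 9. Multiply it by $(\lambda_0/\lambda)^2$ and call the result $\zeta$. Then $\|\zeta\|\le1$ and

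$$\int\lambda^jd\zeta=\lambda_0^j\quad(2\le j\le K),\qquad\int\lambda\,d|\zeta|\le9c_1t\lambda_0,\qquad\int\lambda^2d|\zeta|\le9\lambda_0^2.\tag{10}$$

Define

$$\omega_0=\frac{\delta_{\lambda_0}+\zeta_-}{1+\|\zeta\|},\qquad\omega_1=\frac{\zeta_+}{1+\|\zeta\|},$$

where $\delta_{\lambda_0}$ is a point mass. The sum $\omega_0+\omega_1$ is a probability measure, and $\omega_0,\omega_1$ have equal moments of orders $2,\dots,K$.

Independently for each $x\in S$, draw a rate $\lambda_x$ and a type. The point is *ordinary* with rate distributed as $\omega_0$, or *exceptional* with rate distributed as $\omega_1$. We observe a $\mathrm{Poisson}(\lambda_x)$ number of outputs at $x$. Under the first prior, ordinary points use $\tilde q_x$ and exceptional points use $\tilde q'_x$. Under the second, the roles are exchanged.

On the event of at most one observation at $x$, the two priors give the same law there. Expanding $e^{-\lambda}$ shows that the total variation distance at $x$ is at most

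$$\sum_{j\ge2}\Big|\int\frac{e^{-\lambda}\lambda^j}{j!}\,d(\omega_0-\omega_1)\Big|\le\sum_{j>K}\frac{(2\Lambda)^j}{j!}\le3^{-K}\le D^{-2}.$$

The two full data laws are therefore within $1/D$.

Take $c_1$ and then $c$ small. By (10) and the inequalities of Markov and Chebyshev, the following events hold together with probability at least $0.98$:

- $\sum_x\lambda_x\ge D\lambda_0/4$, and there are at least $N$ observations.
- Exceptional points carry at most a fraction $t/2$ of the total rate.
- The rate-weighted averages of $H(p_x)$ and $H(p'_x)$ are within $\varepsilon$ of $h$ and $h'$, respectively.

Let $\mu(x)$ be proportional to $\lambda_x$. Given the rates, types, selections and total count, the observations in random order are i.i.d. On the above events, their law is within total variation distance $\eta+t/2\le t$ of $\mu\otimes p$ under the first prior, and of $\mu\otimes p'$ under the second. Applying the estimator to the first $N$ observations completes the proof. ∎

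### 6.4 Proofs of Corollary 3 and Theorem 4

If $\Delta>\Delta^*$, then some $\dim_{\Delta,\eta}$ is finite, and Theorem 1 gives $\lim R_N\le\Delta/2$. If $0<\Delta<\Delta^*$, then Theorem 2(a) applies with arbitrarily large $D$ and arbitrarily small $\eta$. It gives $R_N\ge\Delta/2$ for every $N$. This proves Corollary 3.

For Theorem 4, apply Theorem 1 to a one-point input space, with the class generated by all regular densities. Its dimension is at most 1. So the entropy of a regular density can be estimated within $\varepsilon$, with probability $0.99$, from a constant number $C_1$ of samples and under contamination up to $1/C_1$. Subtracting $\widehat H$ from this estimate, and taking medians over a constant number of repetitions, proves (a).

In the linear-input model, let $\sigma=\sup_x\sigma(p_x)$ and $s=\max(1,\sigma)$. The density of $Y+U$ has scale at most $Cs$, is bounded by $Cs^{-b}$, and changes by at most $C|v|/s$ under translation by $v$. It is thus regular with a constant depending only on $L$ and $b$.

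Samples of $(X,Y)$ and of $(X,U,Y+U)$ can be converted into each other without increasing the contamination. By (1), an estimator for either target gives one for the other. The cost is $\varepsilon$ in error, $0.01$ in success probability, and a factor $C_1$ in sample size.

The proof of Theorem 2 allowed success probability $0.6$, so the lower bounds transfer. In case (b) of that theorem, we first replace $t$ by $\min(t,1/C_1)$ and decrease $c$. This proves part (b). ∎

### 6.5 Proof of Theorem 5

**Lemma 8.** Write $\mathcal G=\mathcal G(F,\theta_0)$.

- (a) For all $\Delta,\delta>0$ there is $\eta=\eta(\Delta,\delta,b)>0$ such that $\dim_{\Delta,\eta}(\mathcal G)\le\max\big(1,\operatorname{fill}_\delta(F,\theta_0)\big)$.
- (b) For all $\Delta,\eta>0$ there are $\delta,A>0$, depending only on $\Delta,\eta,b$, such that $\operatorname{fill}_\delta(F,A\theta_0)\le\dim_{\Delta,\eta}(\mathcal G)$.

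*Proof of (a).* Let $S$ be shattered, with $|S|\ge2$. If two selections share a coordinate, Lemma 6(b) shows that the noise levels of their realizing channels agree up to a factor $1+O(\sqrt\eta)$. Any two selections share coordinates with a common third selection.

Hence there is a single $\theta$ such that every element $q$ of a $\pi$-list is within $C\sqrt\eta$ of $\mathcal N(m(q),\theta^2I)$. Every selection is realized by some $f\in F$ with

$$|f(x)-m(q_x)|\le C\theta\sqrt\eta\qquad(x\in S).\tag{11}$$

There is a corresponding $\theta'>\theta_0$ for $\pi'$. For small $\eta$, property 2 gives $\theta\le e^{-\Delta/(2b)}\theta'$. Rescale so that $\theta'=1$.

Fix $x\in S$, and let $\nu,\nu'$ be the laws of $m(q)$ under $\pi_x,\pi'_x$. Property 1 gives

$$\|\nu*\gamma_\theta-\nu'*\gamma_1\|\le C\sqrt\eta.\tag{12}$$

We claim that some unit cube has all its points within $\delta/2$ of $\operatorname{supp}\nu$. By (11), this proves (a) for small $\eta$.

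Suppose not. In each cube of the unit lattice, choose a point $z_j$ farther than $\delta/2$ from $\operatorname{supp}\nu$. Fix a Schwartz probability density $\chi$ with compactly supported Fourier transform. For $\Omega\ge1$, put

$$\psi(y)=\sum_j\Omega^b\chi\big(\Omega(y-z_j)\big).$$

Since $\chi(y)\le C|y|^{-b-1}$, we have $\psi\le C_\delta/\Omega$ on $\operatorname{supp}\nu$.

Let $s^2=1-\theta^2$, so that $1-e^{-\Delta/b}\le s^2\le1$. Every point is within $\sqrt b$ of some $z_j$. Therefore $\psi*\gamma_s\ge c_0>0$ everywhere, with $c_0$ independent of $\Omega$. Fix $\Omega$ so that $C_\delta/\Omega\le c_0/2$.

Multiply the Fourier transform of each summand of $\psi$ by $e^{\theta^2|\omega|^2/2}$. This gives translates of one function, whose Schwartz seminorms are bounded uniformly in $\theta\le1$. Their sum $g$ satisfies $g*\gamma_\theta=\psi$ and $\sup|g|\le C_\Omega$. By (12),

$$\frac{c_0}2\le\int\psi*\gamma_s\,d\nu'-\int\psi\,d\nu=\int g\,d(\nu'*\gamma_1-\nu*\gamma_\theta)\le CC_\Omega\sqrt\eta.$$

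This is false for small $\eta$.

*Proof of (b).* Take cubes $B_i$ of side $r>A\theta_0$ as in Definition 4, with centers $y_i$. Put $\theta=r/A$ and $\theta'=e^{\Delta/b}\theta$.

Let $\pi'_i$ be the point mass at $\mathcal N(y_i,\theta'^2I)$. This density is a Gaussian mixture of the densities $\mathcal N(y,\theta^2I)$. For large $A$, it is within $\eta$ of a finite such mixture with all $y\in B_i$. Let $\pi_i$ be the mixing distribution. The entropy gap is $\Delta$. Every selection is realized within $C\delta A$, which is at most $\eta$ for small $\delta$. ∎

Theorem 5(a) follows from Lemma 8(a) and Theorem 1. If $F$ is not porous, Lemma 8(b) gives $\Delta^*=\infty$. Since $R_N$ is nonincreasing in $N$, Corollary 3 gives part (b). The statements about MI follow from Theorem 4(b). ∎

## 7 Examples

Let $b=1$. We use two standard quantities. The *fat-shattering dimension* $\operatorname{fat}_r(F)$ is the largest number of inputs $x_i$, with thresholds $y_i$, such that $f(x_i)-y_i$ attains every sign pattern with margin at least $r$. The *pseudo-dimension* is defined in the same way without a margin.

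### 7.1 Parametric relationships with unknown noise

**Corollary 9.** Let $F$ have pseudo-dimension $V$. Let $Y=f(X)+Z$, where $f\in F$ and $Z$ is independent of $X$, with an unknown regular density of mean zero and arbitrary scale. Then $C(\varepsilon,L)(V+1)$ samples suffice to estimate $H(Y|X)$ within $\varepsilon$. The same holds for $I(X:Y)$ if $Y$ has a regular density.

*Proof.* Enlarge the noise class by Gaussian convolutions. By Theorems 1 and 4, it suffices to show that $\dim_{\Delta,\eta}\le\max(1,2V)$ for small $\eta=\eta(\Delta,L)$.

Let $S$ be shattered, with $|S|\ge2$. By properties 1 and 2 and Lemma 6(b), at each $x\in S$ one list contains densities $q,q_1$ at distance at least some $u=u(\Delta,L)>0$. For at least half of the points this is the same one of the two lists.

At such a point $x$, realize two selections that use $q$ and $q_1$ there and agree elsewhere. Comparing the channels at another input shows that their centered noise densities are within $C\sqrt\eta$. The translation bound then forces $|m(q)-m(q_1)|\ge cu\,\sigma(q)$.

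Every realizing function lies within $C\sigma(q)\sqrt\eta$ of the selected mean. With the midpoints of these means as thresholds, $F$ attains all sign patterns on at least half of $S$. ∎

This covers polynomials of bounded degree, with no bound on their coefficients or curvature. It also covers ReLU networks with $w$ weights and depth $d$, whose pseudo-dimension is $O(wd\log w)$ (Bartlett et al., 2019).

The linear dependence on the dimension cannot be improved in general, even without contamination. Take linear functions on $\mathbb R^D$, Gaussian inputs and Gaussian noise, and let $N\le D$. Under a prior $\mathcal N(0,A^2I)$ on the coefficients, the outputs have conditional law $\mathcal N(0,A^2\Gamma+\theta^2I)$, where the Gram matrix $\Gamma$ is invertible. As $A\to\infty$, any two values of $\theta$ become indistinguishable.

### 7.2 Convex classes

**Corollary 10.** Fix $\varepsilon>0$ and a sufficiently small $t>0$. There is $C=C(\varepsilon,t)$ such that the following holds for every convex $F$ and every $\theta_0>0$. The least $N$ with $R_N(\mathcal G(F,\theta_0),t)\le\varepsilon$ satisfies

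$$\frac{D}{C\log D}\le N\le C\big(\operatorname{fat}_{\theta_0/4}(F)+1\big),$$

where the lower bound holds for every integer $D$ with $C\le D\le\operatorname{fat}_{C\theta_0}(F)$.

*Proof.* For every class, $\operatorname{fill}_{1/4}(F,r)\le\operatorname{fat}_{r/4}(F)$. A convex set that attains all sign patterns with margin $r$ contains a cube of side $2r$. Hence $\operatorname{fat}_r(F)\le\operatorname{fill}_\delta(F,r)$ for every $\delta$. Apply Theorem 5(a) for the upper bound. For the lower bound, apply Lemma 8(b) and Theorem 2(b) with $\Delta=6\varepsilon$. ∎

A convex class is porous exactly when its affine span is finite-dimensional. If the span is infinite-dimensional, then for every $n$ its values on some $n$ inputs have nonempty interior. If it is finite-dimensional, the pseudo-dimension is finite. Thus no infinite-dimensional convex class, however smooth its members, permits distribution-free estimation at all Gaussian noise levels.

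### 7.3 Estimating information and learning the relationship

Neither of these tasks implies the other.

- Bounded Lipschitz functions on $[0,1]$ can be learned in the usual regression sense, but they do not form a porous class.
- The class of all functions from a countably infinite set into the middle-thirds Cantor set cannot be learned uniformly. Its filling dimension is zero for small $\delta$. With Gaussian noise, its conditional entropy can therefore be estimated uniformly at all strengths.

Counting parameters is also not enough. The one-parameter class $\{\sin\omega x:\omega\in\mathbb R\}$ is not porous: by Kronecker's theorem, its values on $n$ rationally independent inputs are dense in $[-1,1]^n$.

Finally, the noise shape matters. On a countably infinite input space, the functions with values in $\{0,\dots,k-1\}$ form a porous class, so the limiting error with Gaussian noise is zero. If noise $\mathcal U(0,\theta)$ is allowed, the construction of Section 3 makes it at least $\frac12\log k$.

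## 8 Related Work

**Mutual information estimators.** The question studied here comes from Gao et al. (2015a,b). Gao, Oh and Viswanath (2016) and Lord et al. (2018) developed further estimators that adapt to local geometry. Gorle and Weissman (2026) describe the bias of the Kraskov estimator as channel noise vanishes. These works study particular estimators. Berrett et al. (2019) and Han et al. (2020) obtain optimal entropy estimates on smoothness classes. McAllester and Stratos (2020) limit lower confidence bounds that are valid for all distributions. We know of no earlier necessary and sufficient condition for estimation that is uniform in the strength.

**Noise levels and combinatorial dimensions.** Aronow and Lopatto (2026) and Dobriban et al. (2026) study variance estimation over Hölder classes. Kong and Valiant (2018) show that residual variance can be easier to estimate than the regression function. Fat-shattering characterizes distribution-free learning of bounded real functions (Alon et al., 1997). Closest to Theorem 2(b) is the work of Blais et al. (2021), who combine shattering with support-size lower bounds to obtain bounds of order $D/\log D$ for testing Boolean classes. Porosity is a standard notion in metric geometry (see Luukkainen, 1998).

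**Proof techniques.** The duality between tests and mixtures is classical (Le Cam, 1973). Donoho and Liu (1991) construct estimators of functionals from tests. Removing correlations by conditioning on random coordinates is due to Montanari (2008) and Raghavendra and Tan (2012). The passage from entropy to combinatorial independence has a precedent in Kerr and Li (2009). Our contribution is to identify the dimension and to combine these tools locally at the noise scale, so that neither the conditioning nor the search over levels depends on the MI.

## 9 Conclusion and Future Work

For admissible classes and arbitrary input distributions, the only obstruction to uniformly consistent estimation of conditional entropy is independent imitation of noise on large sets of inputs. The mimicry dimension measures this obstruction and determines the limiting minimax error. The same formula holds for MI in the linear-input model.

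Several questions remain open. The estimator is not computationally efficient, and its constants may grow rapidly as $\varepsilon$ and $\eta$ decrease. Without contamination, our finite-sample bounds leave a gap between $\min(\sqrt D,1/\eta)$ and $D$.

The lower bounds choose the input distribution. We have not characterized the problem for a fixed input distribution, or for MI without the linear input. Finally, regularity excludes outputs with widely separated thin branches or with very different noise scales in different directions. It would be interesting to know whether a similar dimension governs those relationships.
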